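# KL-Regularized Sampling is Near-Optimal for Private Prediction with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prediction asks that the answer to a single query, rather than the whole trained model, be differentially private. Its sample complexity is known up to logarithmic factors for binary labels, but the methods behind that result break down on large label sets. In this work, we determine the agnostic sample complexity of $(\epsilon,\delta)$-private prediction for every multiclass hypothesis class, with finitely or infinitely many labels. At excess error $\alpha$ and constant confidence, it is

$$
\widetilde\Theta\left(\frac{d_N}{\alpha^2}+\frac1{\alpha\epsilon}\,\sup_{\ell\ge1}\ d_\ell\log\big(1+\min\{\ell,\epsilon/\delta\}\big)\right),
$$

where $d_N$ is the Natarajan dimension and $d_\ell$ is the dimension that characterizes learning with lists of $\ell$ labels. The cost of privacy therefore depends on the whole sequence of list dimensions, although the predictor outputs only one label. Our mechanism samples from two KL-regularized policies: one selects a subset of the data, and a pessimistic one selects the label.

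## 1 Introduction

Many learned models are exposed only through their predictions. The set of possible answers is often enormous, as when the answer is an item in a catalog or a sequence of tokens. A rare answer can identify the training example it came from, so even one prediction can be a privacy risk.

Dwork and Feldman [11] formalized this concern by requiring each prediction to satisfy differential privacy (DP) [12], and asked how many examples this costs. For binary classes of VC dimension $d$, a sequence of works [11, 7, 17] arrived at the answer $\widetilde\Theta(d/\alpha^2+d/(\alpha\epsilon))$. To our knowledge, the multiclass question has remained open. Averaging independently trained models, as in [11], multiplies the non-private sample complexity by at least $1/(\alpha\epsilon)$. The better binary methods enumerate the labelings of a subsample and rely on uniform convergence. A learnable multiclass class can have infinitely many labelings of a single point, and uniform convergence can fail.

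Our starting point is an observation of Zhang et al. [26]. An action sampled from a KL-regularized policy is private even when some actions are highly sensitive to the data, provided that those actions are unlikely, and a pessimism penalty can make them so. They use this to analyze existing algorithms for bandits and RLHF. We use it to settle the multiclass question up to logarithmic factors. Our contributions are the following.

- We prove matching upper and lower bounds for every hypothesis class (Theorems 1 and 2). One formula covers pure DP, approximate DP and uniform stability. The gap is polylogarithmic in the sample complexity itself, with no separate dependence on $\delta$ or on the number of labels.
- We analyze a KL-regularized policy over *subsets of the data*: a random subsample conditioned on being realizable. It amplifies privacy as ordinary subsampling does, and it competes with the best hypothesis without enumerating labelings.
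- We construct a pessimism penalty from list predictors of doubly exponentially growing sizes. It controls both the probability of the sensitive labels and the total weight of the wrong ones.

## 2 Related works

**Private prediction.** Dwork and Feldman [11] gave an agnostic upper bound of $\widetilde O(d/(\alpha^3\epsilon))$ for binary classes and a lower bound of $\Omega(d/(\alpha\epsilon))$. Dagan and Feldman [7] improved the upper bound and nearly settled the uniformly stable case. Li, Wang and Ye [17] obtained $\widetilde O(d/\alpha^2+d/(\alpha\epsilon))$ by refining the relabeling method of Beimel et al. [3]. Theirs is the closest result to ours, and for two labels we recover it with more logarithmic factors. Private voting among models underlies [23, 2, 20], and [25] studies long query streams. Releasing the whole model is much harder, and is impossible even for thresholds on the line [1].

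**Multiclass and list learning.** The dimension $d_1$ was introduced by Daniely and Shalev-Shwartz [8] and characterizes multiclass learnability [4]. The dimension $d_\ell$ characterizes list learnability [5]. Pabbaraju [22], building on Hanneke et al. [13], proved the sharp density bound behind Lemma 3 below. Cohen et al. [6] showed that the non-private $1/\alpha^2$ term is governed by $d_N$. We borrow their idea of reducing the labels to a short menu by multiplicative weights over a finite cover. Learning inside a menu is due to [4]. These works do not consider privacy.

**Privacy through regularization and sampling.** Lemma 1 is the extension of the exponential mechanism [18] given in [26]. Charging data-dependent candidates to $\delta$ also appears in [16, 19], and amplification by ordinary subsampling is due to [15]. Our analysis of the conditioned subsample uses partition-function identities familiar from the occupancy method for independent sets [10].

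## 3 Preliminaries and Problem Formulation

Logarithms are natural, $(u)_+=\max\{u,0\}$, and $c,C$ denote positive universal constants that may change between lines. A *$p$-subset* of a finite set contains each element independently with probability $p$. To avoid measurability questions, the domain $\mathcal X$ and the label set $\mathcal Y$ are countable.

### 3.1 Multiclass classification

A class $\mathcal H$ is a nonempty set of functions from $\mathcal X$ to $\mathcal Y$. We allow partial functions, and an undefined value counts as an error. Let $\mathcal H(x)$ be the set of labels that $\mathcal H$ takes at $x$. For $\mathbf x\in\mathcal X^m$, let $\mathcal H|_{\mathbf x}\subseteq\mathcal Y^m$ be the set of patterns of hypotheses defined on all of $\mathbf x$.

A dataset is a sequence $S=(z_1,\dots,z_n)$ of examples $z_i=(x_i,y_i)$. A set $I\subseteq[n]$ is *realizable* if one $h\in\mathcal H$ is correct on all its examples. A *menu* $f$ assigns a finite label set $f(x)$ to each $x$. It *covers* $(x,y)$ if $y\in f(x)$, and we write $\mathrm{miss}(f)=\{i\in[n]:y_i\notin f(x_i)\}$.

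**Definition 1 (List dimensions [8, 5]).** A *line* of $W\subseteq\mathcal Y^m$ in direction $i$ is a maximal nonempty subset whose members agree outside coordinate $i$. A finite nonempty $W$ is an *$\ell$-pseudo-cube* if every line has more than $\ell$ members. The dimension $d_\ell=d_\ell(\mathcal H)$ is the supremum of the $m$ for which some $\mathcal H|_{\mathbf x}$, $\mathbf x\in\mathcal X^m$, contains an $\ell$-pseudo-cube. It is $0$ if there is no such $m\ge1$.

The Natarajan dimension $d_N$ [21] is defined in the same way, with a product of two-element sets in place of a pseudo-cube. We assume $d_N\ge1$ throughout. Note that $d_N\le d_1$ and $d_1\ge d_2\ge\cdots$. Also, $d_\ell=0$ exactly when $|\mathcal H(x)|\le\ell$ for all $x$. For $\kappa\in(0,\infty]$, define

$$
\mathsf D_\kappa=\sup_{\ell\ge1}\ d_\ell\log\big(1+\min\{\ell,\kappa\}\big).
$$

### 3.2 Private prediction

**Definition 2 (Private prediction [11]).** A randomized mechanism $\mathcal M(S,x)\in\mathcal Y$ is *$(\epsilon,\delta)$-private* if, for every query $x$, every $E\subseteq\mathcal Y$, and all $S,S'$ differing in one example,

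$$
\Pr[\mathcal M(S,x)\in E]\le e^\epsilon\Pr[\mathcal M(S',x)\in E]+\delta .
$$

The case $\epsilon=0$ is called $\delta$-uniform stability [7].

For a distribution $P$ on examples, let $L_P(h)$ be the error probability of $h$. The *excess error* of $\mathcal M$ on $S$ is

$$
\Pr_{(x,y)\sim P,\ \mathcal M}[\mathcal M(S,x)\ne y]-\inf_{h\in\mathcal H}L_P(h).
$$

The sample complexity $n^*(\alpha,\beta,\epsilon,\delta)$ is the least $n$ for which some $(\epsilon,\delta)$-private mechanism has excess error at most $\alpha$ with probability at least $1-\beta$ over $S\sim P^n$, for every $P$. We set $\kappa=\epsilon/\delta$, with $\kappa=\infty$ when $\delta=0$.

## 4 Private prediction through KL-regularization

The maximizer of $\mathbb E_\pi[r]-\eta D_{KL}(\pi\|\pi_0)$ is proportional to the weight $w=\pi_0e^{r/\eta}$. We state the lemma of Zhang et al. in terms of these weights.

**Lemma 1 ([26]).** *Let $\pi\propto w$ and $\pi'\propto w'$ be distributions on a finite set. Suppose that $e^{-\Delta}w'\le w\le e^{\Delta}w'$ on a subset $\mathcal I$, and that both distributions give the complement of $\mathcal I$ probability at most $\delta_0<1$. Then, for every $E$,*

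$$
\pi(E)\le\frac{e^{2\Delta}}{1-\delta_0}\,\pi'(E)+\delta_0 .
$$

We first apply this viewpoint with subsets of $[n]$ as the actions. For $t>0$ and $q=1-e^{-t}$, let $\mathcal G_t(S)$ be the law of a $q$-subset of $[n]$ conditioned on being realizable. This is the KL-regularized policy whose reference policy is subsampling and whose reward is $0$ on realizable sets and $-\infty$ on the others. The sets containing $i$ have infinite sensitivity to $z_i$, and the others have none.

**Lemma 2.** *Fix $S$ and let $B\sim\mathcal G_t(S)$.*

1. *For every $i$, we have $\Pr[i\in B\mid B\setminus\{i\}]\le q$. The law of $B\setminus\{i\}$ is pointwise within a factor $e^{\pm t}$ of the law $\mathcal G_t$ for the dataset with index $i$ deleted.*
2. *If $m^*$ is the largest size of a realizable set, then for every $t_0>0$,*

$$
\frac1{t_0}\int_0^{t_0}\frac{\mathbb E_{\mathcal G_t}|B|}{1-e^{-t}}\,dt\ \ge\ m^* .
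$$

Both lemmas are proved in Appendix A. The first part of Lemma 2 says that the sensitive actions are unlikely. The second says that, after rescaling by $q$ and averaging over $t$, the set $B$ is as large as the set on which the best hypothesis is correct.

We also need a compression scheme for menus. It combines the density bound of [13, 22] with standard arguments [14, 9], and Appendix B gives a full proof.

**Lemma 3.** *Let $\mathcal C$ be a class, let $d\ge\max\{1,d_\ell(\mathcal C)\}$ be an integer, and put $r=3d\lceil18\log(2n)\rceil$. There is a map $\phi$ from sequences of $r$ examples to menus with the following properties.*

- *At each $x$, every menu in its range has at most $2\ell-1$ labels, all in $\mathcal C(x)$.*
- *For every dataset of size $n$, every nonempty $\mathcal C$-realizable $I\subseteq[n]$ is covered by $\phi(z_{i_1},\dots,z_{i_r})$ for some $i_1,\dots,i_r\in I$.*

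Let $\mathcal F(I)$ consist of the empty menu and all menus $\phi(z_{i_1},\dots,z_{i_r})$ with indices in $I$. This family grows with $I$, and $|\mathcal F([n])|\le n^r+1$.

### 4.1 A pessimistic policy for arbitrary label sets

Assume $\kappa\ge1$ and $\mathsf D_\kappa<\infty$. Put $\ell_j=2^{2^j}-1$, so that $\ell_0=1$ and $1+\ell_{j+1}=(1+\ell_j)^2$. Let $J$ be the largest $j\ge0$ with $\ell_j\le\kappa$ and $d_{\ell_j}\ge1$. It is finite, because any such $j$ satisfies $2^j\log2\le\mathsf D_\kappa$. For $0\le j\le J$, set

$$
a_j=(1+\ell_j)n,\qquad k_j=\lceil128\log a_j\rceil,\qquad \theta_j=\frac1{2(J+1)k_j}.
$$

On input $(S,x)$, the mechanism performs four steps.

**Step 1: sampling.** Draw $t$ uniformly from $(0,\epsilon/12]$, put $q=1-e^{-t}$, and draw $B\sim\mathcal G_t(S)$. Given $t$, assign the indices to disjoint blocks, independently of $B$ and of one another:

- For $0\le j\le J$ and $b\in[k_j]$, there are two *menu blocks* $T_{j,b}$ and $U_{j,b}$, each chosen with probability $q\theta_j$.
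- For $b\in[k_0]$, there is a block $V_b$, chosen with probability $1/(4k_0)$.

The menu blocks have total probability $q$. With the remaining probability $3/4-q\ge1/2$, an index is *idle*.

**Step 2: menus.** For each $(j,b)$, form $\mathcal F(T_{j,b})$ using Lemma 3 with $\mathcal C=\mathcal H$, $\ell=\ell_j$ and $d=d_{\ell_j}$. Give each member $f$ the weight $\omega(f)=1$. The *current menu* is

$$
\nu(x')=\Big\{y:\ \sum_{f:\,y\in f(x')}\omega(f)\ \ge\ \frac1n\sum_f\omega(f)\Big\}.
$$

Scan $U_{j,b}$ in increasing order. Whenever the current menu does not cover $z_i$, double the weight of every $f$ that does. Let $\mu_{j,b}$ be the union of all current menus that occur. It has at most $2\ell_jn(n+1)\le4\ell_jn^2$ labels at each point.

**Step 3: voters.** For $b\in[k_0]$, let $\mathcal H_b$ be obtained from $\mathcal H$ by making each $h$ undefined wherever $h(x')\notin\mu_{0,b}(x')$. Appendix C shows that $d_1(\mathcal H_b)\le d'$ for a fixed integer $d'=O(d_N\log(nd_N))$. Apply Lemma 3 with $\mathcal C=\mathcal H_b$, $\ell=1$ and $d=d'$ to the $\mathcal H_b$-realizable set $(V_b\cap B)\setminus\mathrm{miss}(\mu_{0,b})$. Choosing by a fixed rule gives a menu $g_b$ that covers this set and has at most one label at each point. If the set is empty, so is $g_b$.

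**Step 4: the policy.** Let $v_j(y)$ count the menus $\mu_{j,b}$ that cover $(x,y)$, and let $u(y)$ count the voters $g_b$ that cover it. Define a reward and a pessimism penalty by

$$
\bar r(y)=-\big(\tfrac34k_0-u(y)\big)_+,\qquad \Gamma(y)=\sum_{j=0}^J\big(\tfrac34k_j-v_j(y)\big)_+ .
$$

The candidate set $\mathcal A$ depends on why the scales ended at $J$.

- If $d_{\ell_{J+1}}=0$, let $\mathcal A=\mathcal H(x)$, which has at most $\ell_{J+1}$ members.
- Otherwise $\kappa<\ell_{J+1}$, and we let $\mathcal A=\bigcup_b\mu_{J,b}(x)$.

Output a sample from the policy $\widetilde\pi\propto w$ on $\mathcal A\cup\{\perp\}$, where

$$
w(y)=\exp\big((\bar r(y)-\Gamma(y))/4\big)\quad\text{for }y\in\mathcal A,\qquad w(\perp)=1/n .
$$

The symbol $\perp$ is reported as a fixed default label.

**Theorem 1.** *Let $0<\epsilon\le1$, $0\le\delta\le\epsilon$, $n\ge3$ and $\mathsf D_\kappa<\infty$. The mechanism above is $(\epsilon,\delta)$-private. For every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$ its excess error is at most*

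$$
C\sqrt{\frac{d_N\log^4n+\log(2/\beta)}{n}}+C\,\frac{\mathsf D_\kappa\log^6n}{\epsilon n}.
$$

**Proof outline.** A label that enters $\mathcal A$ because of one example has a single vote at scale $J$, so pessimism makes it unlikely. Lemma 1 then gives Step 4 a constant privacy level, which Lemma 2 amplifies to $\epsilon$.

For accuracy, we call $(x,y)$ *endorsed* if $\bar r(y)=\Gamma(y)=0$ at the query $x$. An endorsed label is output with probability close to one. We show that few examples of $B$ fail to be endorsed, even though the menus are built without looking at $B$. Lemma 2 transfers this from $B$ to the sample. Given the menus, the endorsed set is described by $\widetilde O(d_N)$ examples, which transfers it from the sample to $P$. Appendix C contains the details.

### 4.2 A lower bound for every class

**Theorem 2.** *There is a constant $c_0>0$ such that, for every class, all $\alpha,\beta\in(0,c_0]$, $\epsilon\in(0,1]$ and $\delta\in[0,1)$,*

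$$
n^*(\alpha,\beta,\epsilon,\delta)\ge cN,\qquad\text{where}\quad N=\frac{d_N+\log(1/\beta)}{\alpha^2}+\frac{\mathsf D_\kappa}{\alpha\epsilon}.
$$

**Proof outline.** We extend the group-privacy argument of [11] from Boolean cubes to pseudo-cubes. Once the informative examples at one point of an $\ell$-pseudo-cube are removed, its label can be guessed with probability at most $1/(\ell+1)$. Raising this probability substantially takes on the order of $\log(1+\min\{\ell,\kappa\})/\epsilon$ such examples. The proof is in Appendix D, together with that of the following corollary.

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$
cN\le n^*(\alpha,\beta,\epsilon,\delta)\le CN\log^6N .
$$

*For $\delta$-uniform stability with $\delta\in(0,1)$, the same holds with $d_1/(\alpha\delta)$ in place of $\mathsf D_\kappa/(\alpha\epsilon)$.*

**Pure DP.** With $k=\sup_x|\mathcal H(x)|$, we have

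$$
\max\{d_1\log2,\ \log k\}\le\mathsf D_\infty\le d_1\log k .
$$

Pure private prediction is therefore possible exactly when $d_1$ and $k$ are finite. These parameters do not determine its cost. On a domain of $m$ points with $k=2^m$, the classes $[k]^m$ and $[k]\times\{1,2\}^{m-1}$ have the same $k$, and both have $d_N=d_1=m$. Their values of $\mathsf D_\infty$ are $m^2\log2$ and $m\log2$.

**Approximate DP.** For $0<\delta\le\epsilon$, we have $d_1\log2\le\mathsf D_\kappa\le d_1\log(1+\epsilon/\delta)$. Hence every learnable class admits private prediction. When $\delta$ is at least inverse polynomial in $N$, the sample complexity at constant confidence is $\widetilde\Theta(d_N/\alpha^2+d_1/(\alpha\epsilon))$. The higher list dimensions become visible as $\delta$ decreases further.

### 4.3 Extensions

**Realizable data.** If some hypothesis has zero error, the square-root term disappears, while the privacy term essentially remains.

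**Proposition 1.** *Under the assumptions of Theorem 1, if $L_P(h)=0$ for some $h\in\mathcal H$, the mechanism has expected error at most $C\,\mathsf D_\kappa\log^6n/(\epsilon n)$. Conversely, an $(\epsilon,\delta)$-private mechanism with expected error at most $\alpha\le1/8$ on all such distributions needs*

$$
n\ge\frac1{256\,\alpha\epsilon}\sup_{\ell\ge1}\,(d_\ell-1)\log\big(1+\min\{\ell,\kappa\}\big).
$$

The proof is in Appendix E.

## 5 Conclusion

We have characterized the sample complexity of agnostic multiclass private prediction, class by class, up to logarithmic factors. The Natarajan dimension governs the $1/\alpha^2$ term, and the list dimensions govern the cost of privacy. We have not optimized the logarithmic factors, and they obscure the exact dependence on $\delta$ when $\delta$ is only polynomially small. The mechanism is not computationally efficient in general. Efficient versions, and the optimal cost of answering many multiclass queries, remain open.

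## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[2] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.

[3] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA, 2015.

[4] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

[5] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC, 2023.

[6] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

[7] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. COLT, 2020.

[8] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

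[9] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.

[10] E. Davies, M. Jenssen, W. Perkins, B. Roberts. On the average size of independent sets in triangle-free graphs. Proc. AMS, 2018.

[11] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[13] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. Preprint, 2026.

[14] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.

[15] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[16] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW, 2009.

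[17] B. Li, W. Wang, P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291, 2025.

[18] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[19] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[20] A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT, 2020.

[21] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[22] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. Preprint, 2026.

[23] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.

[24] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[25] C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.

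[26] Y. Zhang, K. Panaganti, L. Shi, J. Ziani, A. Wierman. KL-regularization itself is differentially private in bandits and RLHF. arXiv:2505.18407, 2025.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $Z,Z'$ be the total weights. Then $(1-\delta_0)Z'\le w'(\mathcal I)\le e^\Delta Z$. On $\mathcal I$ this gives $w/Z\le e^{2\Delta}w'/((1-\delta_0)Z')$. Sum over $E\cap\mathcal I$, and bound the probability of $E\setminus\mathcal I$ by $\delta_0$. ∎

**Proof of Lemma 2.** Put $\lambda=q/(1-q)=e^t-1$. A realizable set $B$ has probability $\lambda^{|B|}/Z(t)$, where $Z(t)$ is the sum of $\lambda^{|B|}$ over realizable sets. Subsets of realizable sets are realizable. Hence $B\setminus\{i\}$ ranges over the realizable $A\subseteq[n]\setminus\{i\}$, and

$$
\Pr[B\setminus\{i\}=A]=\frac{\lambda^{|A|}\big(1+\lambda\,\mathbb I[A\cup\{i\}\text{ is realizable}]\big)}{Z(t)}.
$$

The conditional probability that $i\in B$ is therefore $0$ or $\lambda/(1+\lambda)=q$. The factor in parentheses lies in $[1,e^t]$, and so does the ratio of $Z(t)$ to the normalizer with $i$ deleted. This proves the first part.

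For the second part, differentiation gives $\frac{d}{dt}\log Z(t)=\mathbb E|B|/q$. Also $Z(0)=1$. Summing only over the subsets of a largest realizable set gives $Z(t_0)\ge e^{t_0m^*}$. Integrating from $0$ to $t_0$ proves the claim. ∎

We record one consequence of the first part, obtained by revealing the indices one at a time.

> **Domination.** For any fixed $R\subseteq[n]$, conditionally on $B\cap R$, the set $B\setminus R$ can be coupled to lie inside a $q$-subset of $[n]\setminus R$.

## B Proof of Lemma 3

**Bounding the density.** Following [13, 22], we show that every finite $W\subseteq\mathcal C|_{\mathbf x}$ satisfies

$$
\sum_{e}(|e|-\ell)_+\le d\,|W|, \tag{1}
$$

where $e$ ranges over the lines in all directions.

Identify the labels with distinct real numbers, and call a variable *heavy* in a monomial if its exponent is at least $\ell$. We claim that monomials with at most $d$ heavy variables span $\mathbb R^W$.

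Consider the projection of $W$ onto any $d+1$ coordinates. It contains no $\ell$-pseudo-cube. We can therefore list it as $v^1,v^2,\dots$ so that each $v^s$ lies on a line of $\{v^s,v^{s+1},\dots\}$ with at most $\ell$ members. Interpolation gives a polynomial that equals $1$ at $v^s$, vanishes at all later points, and has degree less than $\ell$ in the direction of that line. These polynomials form a triangular system, so they span all functions on the projection.

Thus every monomial in these $d+1$ variables agrees on $W$ with a combination of monomials in the same variables, each with at most $d$ heavy ones. Applying this to $d+1$ heavy variables of an arbitrary monomial reduces its number of heavy variables. Repeating proves the claim.

Choose a basis of $\mathbb R^W$ among the monomials with at most $d$ heavy variables. A monomial in which variable $i$ is not heavy restricts to a polynomial of degree less than $\ell$ on each line in direction $i$. There are at most $\sum_e\min\{|e|,\ell\}$ such basis elements, where the sum is over those lines. Since those lines partition $W$, variable $i$ is heavy in at least $\sum_e(|e|-\ell)_+$ basis elements. Summing over $i$ gives (1).

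**Orienting the lines.** We claim that each line of $\mathcal C|_{\mathbf x}$ can select at most $\ell$ of its members so that every pattern is unselected in at most $d$ of its lines.

For finite $W$, form a flow network with capacity $(|e|-\ell)_+$ from the source to each line $e$, capacity $1$ from $e$ to each of its members, and capacity $d$ from each pattern to the sink. A cut with the patterns $W'$ on the source side has capacity at least

$$
d|W'|+\sum_e\min\{(|e|-\ell)_+,|e\setminus W'|\}=d|W'|+\sum_e(|e|-\ell)_+-\sum_e(|e\cap W'|-\ell)_+ .
$$

By (1) applied to $W'$, this is at least $\sum_e(|e|-\ell)_+$. An integral maximum flow therefore saturates the source. Let each line select the members to which it sends no flow.

For infinite $\mathcal C|_{\mathbf x}$, use one binary variable for each incidence of a line and a pattern. The constraints say that no $\ell+1$ members of a line are all selected, and that no pattern is unselected more than $d$ times. Each constraint involves finitely many variables, so the claim follows from the finite case by compactness.

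**Completing the proof.** Fix such a selection for every finite set of points. For a sequence $\mathbf z$ of $3d$ examples, define a menu $\psi(\mathbf z)$ as follows. It is empty if $\mathbf z$ is not realizable. Otherwise, at a point occurring in $\mathbf z$, it contains that point's label. At a new point $x$, it contains the labels selected by the line in direction $x$ that agrees with $\mathbf z$, if there is one.

In a realizable sequence of $3d+1$ examples, at most $d$ examples are missed by $\psi$ applied to the others. By exchangeability, for every distribution on $I$, some sequence indexed by $I$ has miss probability at most $1/3$. The minimax theorem then gives a distribution over such sequences that covers each $i\in I$ with probability at least $2/3$.

Draw $\lceil18\log(2n)\rceil$ sequences independently from it. By Hoeffding's inequality and a union bound, with positive probability every $i\in I$ is covered by more than half of their menus. Define $\phi$ by splitting its input into sequences of length $3d$ and keeping the labels that occur in more than half of their menus. Fewer than $2\ell$ labels do so. ∎

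## C Proof of Theorem 1

We first justify the dimension bound in Step 3. A $1$-pseudo-cube in $m$ coordinates has at least $2^m$ members, by induction on its slices. Natarajan's lemma [24, Lemma 29.4] states that a set of patterns on $m$ points, with at most $p$ labels per point and Natarajan dimension at most $d_N$, has at most $(mp^2)^{d_N}$ members. For $\mathcal H_b$ we have $p\le4n^2$. Thus $2^m\le(16mn^4)^{d_N}$, which gives $m\le Cd_N\log(nd_N)$.

### C.1 Privacy

Fix the query $x$. An example is *read* if its index lies in a menu block or in some $V_b\cap B$. Steps 2–4 depend only on the examples that are read and on their blocks.

**Bounding the sensitivity.** Compare two runs of Steps 2–4, one of which reads one additional example. At most one menu and one voter change. Hence $\bar r-\Gamma$ changes by at most $2$, and every common candidate has its weight changed by a factor of at most $e^{1/2}$. The weight of $\perp$ is unchanged.

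**Bounding the probability of sensitive labels.** If $\mathcal A=\mathcal H(x)$, all candidates are common, and we put $\delta_0=0$. This is always the case when $\delta=0$.

Otherwise, a label that is a candidate in only one run belongs to the changed menu and has $v_J(y)=1$ in that run. The total weight is at least $w(\perp)=1/n$. In either run, such labels therefore have total probability at most

$$
n\cdot4\ell_Jn^2\cdot e^{-(3k_J/4-1)/4}\le6a_J^{-21}\le a_J^{-2}=:\delta_0 .
$$

Here $a_J^2>\ell_{J+1}>\kappa$. In both cases, then, $\delta_0\le\min\{1/4,\delta/\epsilon\}$. Let $\widetilde\pi_1$ and $\widetilde\pi_0$ be the policies with and without the additional example. Lemma 1 gives

$$
\widetilde\pi_1(E)\le4\widetilde\pi_0(E)+\delta_0. \tag{2}
$$

**Amplifying the guarantee.** Fix $t$, and let $S,S'$ differ at index $i$. Let $Q,Q'$ be the output laws. Let $Q_0$ be the output law with index $i$ deleted and all parameters unchanged. It is the same for $S$ and $S'$.

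Condition on $B\setminus\{i\}$ and on the blocks of the other indices, which determines $\widetilde\pi_0$. By Lemma 2, example $i$ is read with conditional probability at most $2q$. By (2), the conditional probability of $E$ lies between

$$
(1-2q)\widetilde\pi_0(E)\qquad\text{and}\qquad(1+6q)\widetilde\pi_0(E)+2q\delta_0 .
$$

Averaging, and using Lemma 2 to compare the laws of $B\setminus\{i\}$, we obtain

$$
e^{-t}(1-2q)Q_0(E)\le Q(E)\le e^t(1+6q)Q_0(E)+2q\delta_0 .
$$

The same holds for $Q'$. Since $q\le t\le\epsilon/12$,

$$
Q(E)\le e^{2t}\,\frac{1+6q}{1-2q}\,Q'(E)+2q\delta_0\le e^{11t}Q'(E)+\delta .
$$

Averaging over $t$ proves privacy.

### C.2 Accuracy

We may assume $\mathsf D_\kappa\le n$, since the bound is trivial otherwise. Then $J+1\le C\log n$ and $d'\le Cd_N\log n$. Let $\mathcal E$ be the set of endorsed pairs $(x,y)$, and let $O$ be the set of indices outside the menu blocks.

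**Bounding the weight of the wrong labels.** Suppose $(x,y)\in\mathcal E$. Then $y\in\mathcal A$ and $w(y)=1$. Call a label *popular at scale $j$* if at least $k_j/2$ menus of that scale contain it. There are at most $8\ell_jn^2$ such labels. We group the candidates $y'\ne y$ by the first scale at which they are popular.

- *Scale $0$.* There are at most $8a_0^2$ such labels. Each voter names at most one label, so $u(y')\le k_0/4$ and $w(y')\le e^{-k_0/8}\le a_0^{-16}$.
- *Scale $j\ge1$.* There are at most $8a_{j-1}^2$ such labels. They are not popular at scale $j-1$, so $w(y')\le e^{-k_{j-1}/16}\le a_{j-1}^{-8}$.
- *No scale.* There are at most $|\mathcal A|\le\max\{\ell_{J+1},4k_J\ell_Jn^2\}\le516a_J^3$ such labels, each of weight at most $a_J^{-8}$.

Their total weight is at most $540a_0^{-5}\le1/n$. Together with the weight of $\perp$, this gives

$$
(x,y)\in\mathcal E\quad\Longrightarrow\quad\widetilde\pi(y)\ge1-2/n. \tag{3}
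$$

**Bounding the misses of one menu.** Fix $S$ and $t$. For a family from Lemma 3, put $\Lambda=\log(n|\mathcal F([n])|)$. If $I$ is a fixed set and $I'$ is a $\theta$-subset of $I$, then

$$
\mathbb E\max\big\{|I\cap\mathrm{miss}(f)|:\ f\in\mathcal F([n])\text{ covers }I'\big\}\le\frac\Lambda\theta+1\le\frac{2\Lambda}\theta, \tag{4}
$$

where an empty maximum is $0$. Indeed, a menu with more than $\Lambda/\theta$ misses in $I$ covers $I'$ with probability at most $e^{-\Lambda}$. By a union bound, some such menu does so with probability at most $1/n$.

Now fix $(j,b)$ and drop these subscripts. We claim that

$$
\mathbb E\,|(B\setminus T)\cap\mathrm{miss}(\mu)|\le20\Lambda/\theta. \tag{5}
$$

We first show that $\mathcal F(T)$ contains a good menu for a random half of $B$. Let $R$ be an independent $\frac12$-subset of $[n]$. For $A\subseteq[n]$, put

$$
\chi(A)=\min_{f\in\mathcal F(A)}|B\cap R\cap\mathrm{miss}(f)| .
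$$

This quantity is nonincreasing in $A$ and depends on $B$ only through $B\cap R$.

Let $T'$ be a $\theta$-subset of $B\setminus R$. Conditionally on $(R,B\cap R)$, domination couples $T'$ inside a $q\theta$-subset of $[n]$. That is the conditional law of $T$, so $\mathbb E\chi(T)\le\mathbb E\chi(T')$. Conditionally on $B$ instead, $T'$ is a $\frac\theta2$-subset of $B$. It is realizable, so some member of $\mathcal F(T')$ covers it. By (4),

$$
\mathbb E\chi(T)\le\mathbb E\chi(T')\le4\Lambda/\theta. \tag{6}
$$

Next we compare $\mu$ with all members of $\mathcal F=\mathcal F(T)$ at once. Condition on $T$, and for $f\in\mathcal F$ put

$$
G_f=\mathrm{miss}(\mu)\setminus(\mathrm{miss}(f)\cup T).
$$

An update in Step 2 doubles less than a $1/n$ fraction of the total weight, and there are at most $n$ updates. Hence $\omega(f)\le e|\mathcal F|$ at all times.

Reveal the membership in $U$ of the indices outside $T$, in increasing order. Call $i$ a *chance* for $f$ if $f$ covers $z_i$ and the menu current at that moment does not. Every index of $G_f$ is a chance. The weight $\omega(f)$ changes only at chances, and each chance doubles it with conditional probability at least $q\theta$. Therefore

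$$
\exp\big(\tfrac{q\theta}2\cdot\#\text{chances}\big)\big/\omega(f)
$$

is a supermartingale starting at $1$, and $\mathbb E e^{q\theta|G_f|/2}\le e|\mathcal F|$. Since $B$ is independent of the blocks, domination gives

$$
\mathbb E(1+\theta/2)^{|B\cap G_f|}\le\mathbb E(1+q\theta/2)^{|G_f|}\le e|\mathcal F| .
$$

Summing over $f$ and applying Jensen's inequality,

$$
\mathbb E\max_{f\in\mathcal F}|B\cap G_f|\le\frac{\log(e|\mathcal F|^2)}{\log(1+\theta/2)}\le\frac{6\Lambda}\theta. \tag{7}
$$

Finally,

$$
|R\cap(B\setminus T)\cap\mathrm{miss}(\mu)|\le\chi(T)+\max_{f\in\mathcal F}|B\cap G_f| .
$$

As $R$ is independent of $B$ and the blocks, the expectation of the left side is half of the left side of (5). Thus (6) and (7) prove (5).

**Bounding the unendorsed part of $B$.** At scale $j$, Lemma 3 gives $\Lambda\le Cd_{\ell_j}\log^2n$. Since $\ell_j\le\kappa$, we also have $d_{\ell_j}k_j\le C\,\mathsf D_\kappa\log n$. By (5), every menu $\mu_{j,b}$ misses at most $C\,\mathsf D_\kappa\log^4n$ indices of $B\cap O$ in expectation.

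For a voter $g_b$, condition on $B$ and on the menu blocks, and put $I=(B\cap O)\setminus\mathrm{miss}(\mu_{0,b})$. The voter covers $V_b\cap I$, which is a $p$-subset of $I$ with $p\ge1/(4k_0)$. For the family associated with $\mathcal H_b$, we have $\Lambda\le Cd_N\log^3n$. By (4), the voter misses at most $Cd_N\log^4n$ indices of $I$ in expectation. Adding the misses of $\mu_{0,b}$ and using $d_N\log2\le\mathsf D_\kappa$, it misses at most $C\,\mathsf D_\kappa\log^4n$ indices of $B\cap O$ in expectation.

An example that is not endorsed is missed by more than a quarter of the voters, or by more than a quarter of the menus of some scale. Put $e_i=\Pr[i\in B\cap O,\ z_i\notin\mathcal E]$. Summing over these $J+2$ groups gives

$$
\sum_{i=1}^ne_i\le M:=C\,\mathsf D_\kappa\log^5n. \tag{8}
$$

**Passing from $B$ to the sample.** Keep $S$ and $t$ fixed, and put $\lambda=q/(1-q)$ and $p_0=3/4-q$. Consider an outcome in which $i\in B$ is idle. Remove $i$ from $B$, and either leave it idle or move it to any block $V_b$. Example $i$ is still not read, so $\mathcal E$ does not change.

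Removing $i$ divides the probability of $B$ by $\lambda$. The allowed assignments of $i$ have total probability $1-q$, compared with $p_0$ for being idle. Hence

$$
\begin{aligned}
\Pr[i\in O\setminus B,\ z_i\in\mathcal E]&\ge\frac{1-q}{\lambda p_0}\Pr[i\in B,\ i\text{ idle},\ z_i\in\mathcal E]\\
&\ge\frac{1-q}\lambda\Pr[i\in B]-\frac2\lambda e_i .
\end{aligned}
$$

We also have $\Pr[i\in O\cap B,\ z_i\in\mathcal E]=(1-q)\Pr[i\in B]-e_i$. Adding the two and using $1+1/\lambda=1/q$,

$$
\Pr[i\in O,\ z_i\in\mathcal E]\ge\frac{1-q}q\Pr[i\in B]-\frac2qe_i .
$$

Define the empirical endorsement rate

$$
\widehat A=\frac{|\{i\in O:z_i\in\mathcal E\}|}{(1-q)n}.
$$

We sum over $i$ and use (8), together with $t/2\le q\le1/12$. Since also $\widehat A\ge0$ and $\mathbb E|B|\le qn$,

$$
\mathbb E[\widehat A\mid S,t]\ge\frac{\mathbb E|B|}{qn}-\min\Big\{1,\frac{6M}{tn}\Big\}.
$$

Averaging over $t\in(0,\epsilon/12]$ and applying the second part of Lemma 2 gives, for every $S$,

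$$
\mathbb E[\widehat A\mid S]\ge\frac{m^*}n-\frac{CM\log n}{\epsilon n}. \tag{9}
$$

**Passing from the sample to the distribution.** Now let $S\sim P^n$. Condition on $t$ and the blocks, which are independent of $S$, and on the examples in the menu blocks. This fixes all menus $\mu_{j,b}$, and the examples indexed by $O$ remain independent with law $P$.

Each voter is either empty or determined by $r'=3d'\lceil18\log(2n)\rceil$ examples indexed by $O$. Put $\rho=k_0r'\le Cd_N\log^3n$. Whatever $B$ is, $\mathcal E$ is one of at most $n^{2\rho}$ sets $\mathcal E_\sigma$, where the description $\sigma$ names at most $\rho$ indices. Let

$$
X_\sigma=\sum_{i\in O}\big(\mathbb I[z_i\in\mathcal E_\sigma]-P(\mathcal E_\sigma)\big),\qquad X=\max_\sigma X_\sigma .
$$

The description with all voters empty shows that $X\ge0$. The named indices contribute at most $\rho$ to $X_\sigma$, and the remaining examples are independent of $\mathcal E_\sigma$. Hoeffding's lemma gives $\mathbb Ee^{sX_\sigma}\le e^{s\rho+s^2n/8}$ for all $s>0$.

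Let $\overline X=\mathbb E[X\mid S]$. By Jensen's inequality, $\mathbb Ee^{s\overline X}\le n^{2\rho}e^{s\rho+s^2n/8}$. Therefore, with probability at least $1-\beta/2$,

$$
\overline X\le\rho+\sqrt{\tfrac n2\big(2\rho\log n+\log(2/\beta)\big)}. \tag{10}
$$

By definition, $(1-q)n\widehat A\le|O|\,P(\mathcal E)+X$. Given $t$, the size $|O|$ is binomial with mean $(1-q)n$, so $\mathbb E\big|\frac{|O|}{(1-q)n}-1\big|\le n^{-1/2}$. It follows that

$$
\mathbb E[P(\mathcal E)\mid S]\ge\mathbb E[\widehat A\mid S]-\frac1{\sqrt n}-\frac{2\overline X}n. \tag{11}
$$

**Completing the proof.** Apply Hoeffding's inequality to a fixed hypothesis whose error is within $1/n$ of the infimum. With probability at least $1-\beta/2$,

$$
\frac{m^*}n\ge1-\inf_{h\in\mathcal H}L_P(h)-\frac1n-\sqrt{\frac{\log(2/\beta)}{2n}} .
$$

By (3), the mechanism is correct with probability at least $\mathbb E[P(\mathcal E)\mid S]-2/n$. Combining these two facts with (9), (10) and (11) proves the theorem. The term $\rho/n$ is absorbed by $M\log n/(\epsilon n)$. ∎

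## D Proof of Theorem 2

**Bounding the statistical term.** Take $d_N$ points on which $\mathcal H$ contains a product of two-element sets, or arbitrarily many if $d_N=\infty$. Consider distributions supported on these points and their two labels. For each such distribution, $\mathcal H$ contains a Bayes classifier. Rounding a randomized prediction to the likelier of the two labels therefore at most doubles its excess error. Agnostically learning all binary functions on $d_N$ points requires $c(d_N+\log(1/\beta))/\alpha^2$ examples when $\alpha$ and $\beta$ are small enough [24, Theorem 6.8]. This gives the first term of $N$.

**Constructing the hard distributions.** Let $\alpha\le1/8$ and $\beta\le1/10$. Let $W\subseteq\mathcal H|_{(x_1,\dots,x_m)}$ be an $\ell$-pseudo-cube. Let $P_0$ be the law of $(x_1,y)$, where $y$ is uniform on the set of first coordinates occurring in $W$. For $w\in W$, put

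$$
P_w=(1-8\alpha)P_0+8\alpha\cdot\mathrm{Unif}\{(x_j,w_j):j\in[m]\}.
$$

A hypothesis with pattern $w$ is optimal among all predictors on $P_0$, and has no error on the second component. The excess error of $\mathcal M$ is thus at least $8\alpha\xi$, where

$$
\xi=\frac1m\sum_{j=1}^m\Pr_{\mathcal M}[\mathcal M(S,x_j)\ne w_j]\in[0,1].
$$

Draw $w$ uniformly from $W$ and $S\sim P_w^n$. A successful mechanism has $\mathbb E\xi\le1/8+\beta\le0.225$.

**Applying group privacy.** Put $u=\min\{\ell,\kappa\}$, and suppose that $n\le m\log(1+u)/(256\alpha\epsilon)$. Generate each example by first choosing its source, which is either $P_0$ or one of the $m$ atoms. These choices are independent of $w$.

Fix $j$. By Markov's inequality, with probability at least $3/4$ the atom $j$ is chosen at most $s=32\alpha n/m$ times. Condition on any such choice of sources. Let $S^{(j)}$ be obtained by replacing the examples from that atom with a fixed example.

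Given the other coordinates of $w$, the label $w_j$ is uniform on at least $\ell+1$ values and is independent of $S^{(j)}$. Hence $\Pr[\mathcal M(S^{(j)},x_j)=w_j]\le1/(\ell+1)$. We iterate Definition 2 at most $s$ times and use $e^{s\epsilon}\le(1+u)^{1/8}\le1+u/8$. This gives

$$
\Pr[\mathcal M(S,x_j)=w_j]\le\frac{e^{s\epsilon}}{\ell+1}+\delta\,\frac{e^{s\epsilon}-1}{\epsilon}\le2^{-7/8}+\frac18 .
$$

**Completing the proof.** It follows that $\mathbb E\xi\ge\frac34\big(\frac78-2^{-7/8}\big)>0.24$, a contradiction. Taking the supremum over all pseudo-cubes gives $n^*\ge\mathsf D_\kappa/(256\alpha\epsilon)$. The larger of our two lower bounds is at least half their sum. ∎

### D.1 Proof of Corollary 1

If $N=\infty$, Theorem 2 suffices, so assume that $N$ is finite. For $\delta\le\epsilon$, the bound of Theorem 1 is at most $\alpha$ when $n=\lceil CN\log^6N\rceil$.

A $(\delta/3,\delta/3)$-private mechanism is $(0,\delta)$-private, because $e^{\delta/3}-1+\delta/3\le\delta$. Conversely, a $(0,\delta)$-private mechanism is $(\delta,\delta)$-private. Since $\mathsf D_1=d_1\log2$, Theorems 1 and 2 give the statement on uniform stability.

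For $\delta>\epsilon$, we have $\mathsf D_\kappa/\epsilon=d_1\log(1+\kappa)/\epsilon\ge d_1/(2\delta)$. The uniformly stable mechanism therefore meets the required upper bound. ∎

## E Proof of Proposition 1

**Upper bound.** The sample is almost surely realizable. Given $t$, the set $B$ is therefore a $q$-subset of $[n]$ independent of $S$. Let $K$ be the number of idle indices in $B$. Given $B$ and the blocks, their examples are independent of $\mathcal E$, so (8) yields

$$
\mathbb E\big[K\,(1-P(\mathcal E))\mid t\big]\le M .
$$

The variable $K$ is binomial with mean at least $qn/2$. Hence $\Pr[K<qn/4]\le e^{-qn/16}\le16/(qn)$, and

$$
\mathbb E[1-P(\mathcal E)\mid t]\le\min\Big\{1,\frac{4M+16}{qn}\Big\}.
$$

Averaging over $t$ and applying (3) proves the bound.

**Lower bound.** Take an $\ell$-pseudo-cube in $m+1$ coordinates, with $m\ge1$, and fix a value $y^*$ that occurs in its last coordinate. The corresponding slice is an $\ell$-pseudo-cube in $m$ coordinates. Repeat the argument of Appendix D on this slice, with $P_0$ the point mass at $(x_{m+1},y^*)$. Every $P_w$ is now realizable, and expected error at most $\alpha$ implies $\mathbb E\xi\le1/8$. The same contradiction follows. ∎
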